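\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{\bf On the Oracle Complexity of Reaching the Gradient Noise Level\\ in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. The paper asks how small the gradient of a convex function can be made with $N$ gradient evaluations, each carrying an adversarial error of norm at most $\delta$, when function values are unavailable. Let the function be defined on $\R^n$, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, and let $\kappa:=LR/\delta\ge16$. For $n\ge C\log^2\kappa$ and $N\ge n^5$, we prove that the best gradient norm guaranteed by a deterministic method is $\delta\sqrt{1+\log\kappa/\log N}$, up to absolute constant factors. Randomization gains at most a factor $O(\sqrt{\log\log\kappa})$. Hence no method with a number of calls polynomial in $n$ and $\log\kappa$ can guarantee a fixed multiple of the noise level. We apply this to the error control rule of the inexact gradient descent method of Khanh, Mordukhovich and Tran, with a fixed reduction factor and scaling factor $\mu\ge2$. In dimension $n\ge C\log^2T$, the best deterministic method obeying this rule reaches accuracy $LR^2/T$ in $T^{\Theta(1/\mu^2)}$ calls, up to a factor polynomial in $n$ and $\log T$.}

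\section{Introduction}

This paper concerns the cost of errors in gradient evaluations. We work with the basic problem of {\em smooth convex optimization}
\begin{equation}\label{problem}
\text{minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n.
\end{equation}
Here $f$ belongs to the class $\F_n(L,R)$ of convex functions that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. The only access to $f$ is a {\em $\delta$-oracle}, which answers a query $x$ with a vector $g$ such that
\begin{equation}\label{oracle}
\norm{g-\nabla f(x)}\le\delta.
\end{equation}
The error is otherwise arbitrary and may depend on earlier queries. We put $\kappa:=LR/\delta$.

Khanh, Mordukhovich and Tran \cite{kmt} based their {\em inexact gradient descent} (IGD) method on oracles of this type, which arise from finite differences and from approximate proximal points. To keep the errors large, IGD retains its tolerance $\eps$ until an answer satisfies $\norm g\le\mu\eps$, where $\mu$ is a scaling factor, and only then lowers it. All progress under this rule thus depends on one task: {\em given a noise level, find a point whose gradient is comparable to it}. Gradient steps do this at a cost polynomial in $\kappa$. With exact gradients, cutting-plane methods reach a gradient of norm $\delta$ in only $O(n\log\kappa)$ calls \cite{ny}. We ask how much of this efficiency survives when the errors are comparable to the target.

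Several lines of research come close to this question. Gradient and accelerated methods under deterministic errors are analyzed in \cite{dgn,polyak,vgds,vtg}, with bounds that are dimension-free and polynomial in the condition number or the inverse accuracy. Cutting-plane methods tolerate \eqref{oracle} well as far as {\em function values} are concerned, reaching a gap $O(\delta R)$ in $O(n\log\kappa)$ calls; see \cite{ggd,mosz}. Such a gap, however, bounds the gradient only by $O(\delta\sqrt\kappa)$. Regularization schemes for making gradients small were developed in \cite{nesterov} for exact oracles and in \cite{az,foster} for stochastic ones. Regarding lower bounds, Vasin and Gasnikov \cite{vg} showed that relative errors slow down linear-span methods in a dimension proportional to the number of calls. Oracles returning single bits are treated in \cite{bkm}, and erroneous function values in \cite{sv}. We know of no earlier lower bound under \eqref{oracle} that is superpolynomial in $n$ and $\log\kappa$ for a gradient norm that can actually be attained.

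Let $\E(n,\kappa,N)$ be the infimum of all $\mu$ for which some deterministic method makes at most $N$ calls and returns $\hat x$ with $\norm{\nabla f(\hat x)}\le\mu\delta$, for every $f\in\F_n(L,R)$ and every $\delta$-oracle. Methods know $n,L,R,\delta$, and only oracle calls are counted. Define $\E_{\rm ran}$ likewise for randomized methods that succeed with probability at least $2/3$. Our main result is the following.

\begin{Theorem}\label{main}
There are absolute constants $c,C>0$ such that for $\kappa\ge16$, $n\ge C\log^2\kappa$, and $N\ge n^5$,
\begin{gather*}
c\sqrt{1+\frac{\log\kappa}{\log N}}\le\E(n,\kappa,N)\le C\sqrt{1+\frac{\log\kappa}{\log N}},\\
\E_{\rm ran}(n,\kappa,N)\ge c\sqrt{1+\frac{\log\kappa}{\log N\,\log\log\kappa}}.
\end{gather*}
Both lower bounds hold for all $N\ge2$.
\end{Theorem}

The theorem and its proof have the following consequences.
\begin{itemize}
\item No method, deterministic or randomized, guarantees $\norm{\nabla f(\hat x)}=O(\delta)$ with a number of calls polynomial in $n$ and $\log\kappa$. The best guarantee of such deterministic methods, uniformly in $n$, has order $\delta\sqrt{\log\kappa/\log\log\kappa}$.
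\item For $n\ge C\log^2T$, $\mu\ge2$, and a fixed reduction factor, the best deterministic method obeying the error rule of IGD needs $T^{\Theta(1/\mu^2)}$ calls to reach accuracy $LR^2/T$, up to a factor polynomial in $n$ and $\log T$. The same holds for the proximal point rule of \cite{kmt}, with accuracy measured by the Moreau envelope.
\item The augmented Lagrangian rule of \cite{kmt} behaves differently. For every fixed $\mu>2$, it permits minimizing the Moreau envelope of the dual problem with polynomially many calls.
\end{itemize}

Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:upper} designs and analyzes a method attaining the upper bound. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:appl} turns to the methods of \cite{kmt}.

\section{Preliminaries and Discussions}\label{sec:prelim}

All norms $\norm\cdot$ are Euclidean, and $B(x,r)$ is a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line. A convex function $f$ with an $L$-Lipschitz gradient satisfies
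\begin{gather}
f(y)\le f(x)+\ip{\nabla f(x),y-x}+\tfrac L2\norm{y-x}^2,\qquad \norm{\nabla f(x)}^2\le2L\big(f(x)-\inf f\big),\label{descent}\\
\ip{\nabla f(x)-\nabla f(y),x-y}\ge\tfrac1L\norm{\nabla f(x)-\nabla f(y)}^2;\label{coco}
\end{gather}
see \cite{bc}. For $\lambda>0$, the {\em Moreau envelope} is $e_\lambda f(x):=\min_y\{f(y)+\norm{y-x}^2/(2\lambda)\}$, and $\prox_{\lambda f}(x)$ is the minimizer. The envelope is convex, with $\nabla e_\lambda f(x)=(x-\prox_{\lambda f}(x))/\lambda$. Put $e_0f:=f$. Every point has a unique representation $y+\lambda\nabla f(y)$, and
\begin{equation}\label{envelope}
\nabla e_\lambda f\big(y+\lambda\nabla f(y)\big)=\nabla f(y)\quad\text{for all }\;y\in\R^n,\ \lambda\ge0.
\end{equation}
By \eqref{coco} and \eqref{envelope}, $\nabla e_\lambda f$ is Lipschitz with constant $L/(1+\lambda L)$.

The next statement is a form of the {\em accuracy certificates} of Nemirovski, Onn and Rothblum \cite{nor}. We include its short proof.

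\begin{Proposition}\label{cert}
Let $B\subset\R^n$ be a ball of radius $r$, and let $\tau>0$. Suppose that every query $y^k\in B$ is answered by an arbitrary vector $v^k$ with $\norm{v^k}\le V$. With at most $Cn\log(2+rV/\tau)$ queries, one can deterministically find weights $\xi_k\ge0$ of sum $1$ such that
\[
\sum_k\xi_k\ip{v^k,y^k-y}\le\tau\quad\text{for all }\;y\in B.
\]
\end{Proposition}
\begin{proof}
Starting from $B$, query the centroid $y^k$ of the current body and keep the part where $\ip{v^k,y^k-y}\ge0$. If $v^k=0$, stop and put all the weight on this query. Otherwise Gr\"unbaum's theorem \cite{grunbaum} says that the volume is multiplied by at most $1-1/e$.

Let $a:=\min\{1,\tau/(2rV)\}$, and stop once the volume is below $a^n\operatorname{vol}B$. For each $y\in B$, some point $y'\in y+a(B-y)$ has then been removed at some step $k$. Thus $\ip{v^k,y^k-y}\le\ip{v^k,y'-y}\le\tau$. The minimax theorem provides the weights.
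\end{proof}

\begin{Remark}\label{trivial}
Two elementary observations are used below.
\begin{enumerate}[\bf(i)]
\item Passing from $f$ to $a f(\cdot/s)$, with $a,s>0$, turns $(L,R,\delta)$ into $(aL/s^2,sR,a\delta/s)$ and preserves the ratio $\norm{\nabla f}/\delta$. Hence $\E$ and $\E_{\rm ran}$ depend on $L,R,\delta$ only through $\kappa$.
\item We have $\E\ge\E_{\rm ran}\ge1$ for $\kappa\ge1$. Indeed, let $\omega'(r)=\min\{Lr,\delta\}$ and $f_\pm(x):=\omega(\norm{x\mp Re_1})$. The answer $g=0$ is always valid for both functions. At every point, one of them has a gradient of norm $\delta$.
\end{enumerate}
\end{Remark}

\section{Multiscale Inexact Proximal Point Method}\label{sec:upper}

Throughout this section, $f\in\F_n(L,R)$ is given by a $\delta$-oracle and $\kappa\ge16$.

\subsection{Algorithm Formulation}

The gradient of a Moreau envelope can be estimated with error $2\delta$, however large its parameter is.

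\begin{Lemma}\label{estimate}
Let $\lambda\ge1/L$, $x\in\R^n$, and $r:=\norm x+R$. At most $Cn\log(2+Lr/\delta)$ calls suffice to find $g$ with $\norm{g-\nabla e_\lambda f(x)}\le2\delta$.
\end{Lemma}
\begin{proof}
The point $y^*:=\prox_{\lambda f}(x)$ is no farther from $x$ than any minimizer of $f$, so $y^*\in B(x,r)$. Apply Proposition~\ref{cert} on this ball with $\tau:=\lambda\delta^2$, taking for $v^k$ the oracle answer at $y^k$ plus $(y^k-x)/\lambda$. We may use $V=3Lr+\delta$, which gives the stated number of calls.

Since $\nabla f(y^*)+(y^*-x)/\lambda=0$, the monotonicity of $\nabla f$ yields
\[
\ip{v^k,y^k-y^*}\ge\norm{y^k-y^*}^2/\lambda-\delta\norm{y^k-y^*}.
\]
By Jensen's inequality, $d:=\sum_k\xi_k\norm{y^k-y^*}$ satisfies $d^2/\lambda-\delta d\le\lambda\delta^2$. Hence $d\le2\lambda\delta$, and $g:=(x-\sum_k\xi_ky^k)/\lambda$ is as required.
\end{proof}

Below, an {\em estimate} of $\nabla e_\lambda f$ means the vector from Lemma~\ref{estimate}, or an oracle answer if $\lambda=0$.

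\begin{Algorithm}[multiscale inexact proximal point method]\label{alg}\quad

\noindent{\bf Step 0} (initialization). Choose an integer $1\le S\le\log_2(1+\kappa)$ and define
\[
\rho:=(1+\kappa)^{1/S},\qquad\lambda_j:=(\rho^{S-j}-1)/L,\qquad h_j:=e_{\lambda_j}f\qquad(j=0,\ldots,S).
\]
Let $x^0:=0$, let $g^0$ be an estimate of $\nabla h_0(x^0)$, and set $j:=1$.

\smallskip\noindent{\bf Step 1} (proximal center). Set $\Lambda_j:=\lambda_{j-1}-\lambda_j$, $a^j:=x^{j-1}-\Lambda_jg^{j-1}$, and $y:=a^j$.

\smallskip\noindent{\bf Step 2} (inexact gradient steps). Find an estimate $g$ of $\nabla h_j(y)$ and put $v:=g+(y-a^j)/\Lambda_j$. If $\norm v>6\delta$, replace $y$ by $y-(\Lambda_j/\rho)v$ and repeat this step.

\smallskip\noindent{\bf Step 3} (update). Set $x^j:=y$ and $g^j:=g$. If $j=S$, return $x^S$. Otherwise replace $j$ by $j+1$ and return to Step~1.
\end{Algorithm}

\begin{Remark}
We have $\rho\ge2$, so $\lambda_j\ge1/L$ for $j<S$. Also $\lambda_0=R/\delta$ and $h_S=f$. Step~2 is IGD with scaling factor $3$, stopped when it would first lower its tolerance. Geometric sequences of regularization parameters were used to make gradients small in \cite{az,foster}. The point of the present scheme is that the errors of its stages add up {\em in squares}.
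\end{Remark}

\subsection{Convergence Analysis}

\begin{Lemma}\label{squares}
Let $h$ be convex and differentiable, and suppose that $w-x=\Lambda(\nabla h(x)+e)$ with $\Lambda>0$. Then $\norm{\nabla h(x)}^2\le\norm{\nabla h(w)}^2+\norm e^2$.
\end{Lemma}
\begin{proof}
Put $p:=\nabla h(x)$ and $d:=\nabla h(w)-p$. Monotonicity gives $\ip{d,p+e}\ge0$, and therefore
\[
\norm{p+d}^2\ge\norm p^2-2\ip{d,e}+\norm d^2\ge\norm p^2-\norm e^2.\qedhere
\]
\end{proof}

\begin{Theorem}\label{upper}
For every $n\ge1$ and $\kappa\ge16$, Algorithm~{\rm\ref{alg}} makes at most $Cn(1+\kappa)^{1/S}\log^3\kappa$ oracle calls, and its output satisfies $\norm{\nabla f(x^S)}\le11\sqrt S\,\delta$.
\end{Theorem}
\begin{proof}
Denote $p^j:=\nabla h_j(x^j)$. We show by induction that each stage terminates and that
\begin{equation}\label{induction}
\norm{p^j}^2\le(1+100j)\delta^2.
\end{equation}
For $j=0$, we have $\norm{p^0}\le R/\lambda_0=\delta$.

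Let $j\ge1$ and $w:=x^{j-1}-\Lambda_jp^{j-1}$. Then $\norm{w-a^j}\le2\Lambda_j\delta$, and $\nabla h_j(w)=p^{j-1}$ by \eqref{envelope}. The gradient of $h_j$ is Lipschitz with constant $L\rho^{j-S}=(\rho-1)/\Lambda_j$. Consequently,
\begin{equation}\label{start}
\norm{\nabla h_j(a^j)}\le(11\sqrt S+2\rho)\delta.
\end{equation}
The function $\phi:=h_j+\norm{\cdot-a^j}^2/(2\Lambda_j)$ is $1/\Lambda_j$-strongly convex with a $\rho/\Lambda_j$-Lipschitz gradient. In Step~2 we have $\norm{v-\nabla\phi(y)}\le2\delta$. When a step from $y$ to $y^+$ is taken, this error is at most $\norm v/3$. Then \eqref{descent} and strong convexity give
\[
\phi(y)-\phi(y^+)\ge\frac{\Lambda_j}{6\rho}\norm v^2\ge\max\Big\{\frac{6\Lambda_j\delta^2}{\rho},\ \frac3{16\rho}\big(\phi(y)-\min\phi\big)\Big\}.
\]
The initial gap is at most $\Lambda_j\norm{\nabla h_j(a^j)}^2/2$. By \eqref{start}, the stage thus ends after at most $C\rho\log(\rho S)$ estimates.

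At its end, $\norm{p^j+(x^j-a^j)/\Lambda_j}\le8\delta$. Hence $w-x^j=\Lambda_j(p^j+e)$ with $\norm e\le10\delta$, and Lemma~\ref{squares} proves \eqref{induction}. For $j=S$, this gives the claimed gradient bound.

It remains to bound the cost of one estimate. All iterates of stage $j$ satisfy $\phi(y)\le\phi(a^j)$, so convexity gives $\norm{y-a^j}\le2\Lambda_j\norm{\nabla h_j(a^j)}$. Since $\Lambda_j\le R/\delta$, it follows that $\norm{y-x^{j-1}}\le CR(\sqrt S+\rho)$. All estimates are therefore requested in $B(0,CR\kappa^2)$, and each costs at most $Cn\log\kappa$ calls. Their number is at most $CS\rho\log(\rho S)\le C\rho\log^2\kappa$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

Both lower bounds use perturbations of a quadratic function with $J$ blocks of variables on separated scales. At every query, a constant fraction of the blocks contributes to the gradient, whereas only about $\log N$ blocks contribute to the error. This produces a ratio of order $\sqrt{J/\log N}$.

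\subsection{Multiscale Perturbations of a Quadratic Function}

Fix integers $J,q\ge1$ and a number $K\ge4$, and put $\Omega:=2K^2$. We describe $x=(x_1,\ldots,x_J)\in(\R^q)^J$ by the rescaled blocks $z_i:=\Omega^ix_i$, and call the index $i$ a {\em level}. For all integers $i\ge0$, define the seminorm
\[
|z|_i:=\Big(\sum_{1\le j\le\min\{i,J\}}K^{2(i-j)}\norm{z_j}^2\Big)^{1/2}.
\]
Then $|z|_{i+1}\ge K|z|_i$, and $|z|_i\ge\norm{z_i}$ for $1\le i\le J$.

We call $\mathcal C^\infty$ functions $\Psi_1,\ldots,\Psi_J$ of $z$ {\em admissible} if
\begin{equation}\label{admissible}
|D\Psi_i(z)[v]|\le\tfrac14|v|_i\quad\text{and}\quad|D^2\Psi_i(z)[v,v]|\le\tfrac14|v|_i^2\quad\text{for all }\;z,v.
\end{equation}
They define the objective
\begin{equation}\label{layered}
f(x):=\sum_{i=1}^J\Omega^{-i}\big(\tfrac12\norm{z_i}^2-\Psi_i(z)\big).
\end{equation}
We write $\nabla_jf$ for the gradient of $f$ in $x_j$, and $\nabla_j\Psi_i$ for the gradient of $\Psi_i$ in $z_j$.

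\begin{Lemma}\label{layer}
Let $\Psi_1,\ldots,\Psi_J$ be admissible, and let $H:=\operatorname{diag}(\Omega I_q,\ldots,\Omega^JI_q)$. Then $\frac12H\preceq\nabla^2f\preceq\frac32H$ and $f\in\F_{Jq}(2\Omega^J,1)$. Moreover,
\begin{equation}\label{gradient}
\nabla_jf(x)=z_j-\sum_{i\ge j}\Omega^{j-i}\nabla_j\Psi_i(z),\qquad\norm{\Omega^{j-i}\nabla_j\Psi_i(z)}\le\tfrac14(2K)^{j-i}.
\end{equation}
\end{Lemma}
\begin{proof}
The chain rule and the first bound in \eqref{admissible} give \eqref{gradient}. The Hessian bounds follow from the second one, because
\[
\frac14\sum_i\Omega^{-i}|v|_i^2=\frac14\sum_j\Omega^{-j}\norm{v_j}^2\sum_{i\ge j}2^{j-i}\le\frac12\sum_j\Omega^{-j}\norm{v_j}^2.
\]
Thus $f$ is strongly convex. At its minimizer, \eqref{gradient} gives $\norm{z_j}\le1$ for all $j$, so $\norm x\le1$.
\end{proof}

\begin{Remark}\label{transfer}
Suppose that $2\Omega^J\le\kappa$, $Jq\le n$, and $\delta_0\ge1$. By Remark~\ref{trivial}(i), the function \eqref{layered} with a $\delta_0$-oracle rescales to a member of $\F_n(L,R)$ with a $\delta$-oracle. The function and the oracle ignore any extra coordinates. It therefore suffices to bound $\norm{\nabla f}/\delta_0$ from below.
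\end{Remark}

From now on, $\chi\colon\R\to[0,1]$ is a fixed $\mathcal C^\infty$ function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

\subsection{Deterministic Methods}

In each block, the oracle will answer with a vector field whose zeros are hard to find. This field is not a gradient. Only after the method stops do we fit a convex function to the answers.

The field comes from the path construction for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis \cite{hpv}, whose Euclidean version is due to Rubinstein \cite{rubinstein}. We prove the form needed here.

\begin{Lemma}\label{brouwer}
There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge2$ and $q\ge C_0\log M$. Any adaptively chosen points $u^1,\ldots,u^M\in\R^q$ can be answered one at a time so that the answers are the values $\Theta(u^k)$ of a single $C_0$-Lipschitz map $\Theta\colon\R^q\to B(0,2)$, and $\norm{u^k-\Theta(u^k)}\ge c_0$ for all $k$.
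\end{Lemma}
\begin{proof}
Upon receiving $u^k$, choose unit vectors $w_{2k-1}$ and $w_{2k}$ in turn. Each new vector $w$ must satisfy $|\ip{w,y}|\le\norm y/100$ whenever $y$ is an earlier $w_l$ or one of $u^1,\ldots,u^k$. There are at most $3M$ conditions, and a uniformly random unit vector violates each with probability at most $2e^{-q/20000}$. So the choice is possible if $C_0$ is large.

Take the polygon $0,w_1,\ldots,w_{2k}$. Replace each corner by the tangent circular arc joining the two points at distance $1/100$ from the vertex. Let $\gamma$ be the arclength parametrization of the resulting curve, with $\gamma(0)=0$. Nonadjacent edges are more than $0.6$ apart, and adjacent edges meet at an angle between $40^\circ$ and $65^\circ$. Hence, with absolute constants $c_1,C_1$,
\begin{equation}\label{curve}
\norm{\gamma'(t)-\gamma'(t')}\le C_1|t-t'|,\qquad\norm{\gamma(t)-\gamma(t')}\ge c_1\min\{1,|t-t'|\}.
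\end{equation}
We have $\gamma(t)=t\gamma'(t)$ for $t\le1/2$, while
\begin{equation}\label{angle}
\tfrac12\le\norm{\gamma(t)}\le1\quad\text{and}\quad\ip{\gamma(t),\gamma'(t)}\ge-0.8\norm{\gamma(t)}\quad\text{for }\;t\ge\tfrac12.
\end{equation}
Indeed, for orthonormal vectors and arbitrarily small arcs, the last cosine is at least $-1/\sqrt2$. The perturbations of size $1/100$ keep it above $-0.8$.

Fix $r_0:=\min\{1/100,c_1/4,c_1^2/(2C_1)\}$. Let $u,u'$ lie within $r_0$ of the curve and of each other, with nearest points $\gamma(t),\gamma(t')$. By \eqref{curve}, $|t-t'|\le1$. First-order optimality and Taylor's formula give
\[
\ip{u-\gamma(t),\gamma(t')-\gamma(t)}\le r_0C_1|t-t'|^2/2.
\]
Adding the symmetric inequality and using \eqref{curve}, we get $|t-t'|\le2\norm{u-u'}/c_1^2$. So the nearest parameter $t=t(u)$ is unique and locally Lipschitz in the $r_0$-tube around the curve.

Let $V(t,s)$ be affine in $s$ on $[0,1/2]$ and on $[1/2,1]$, with
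\[
V(t,0):=-\gamma'(t),\qquad V(t,\tfrac12):=\min\{t,\tfrac12\}\gamma'(t),\qquad V(t,1):=\gamma(t).
\]
In the tube, put $e:=u-\gamma(t)$, $s:=\norm e/r_0$, and $\Theta(u):=\gamma(t)-V(t,s)$. Outside it, put $\Theta(u):=0$. This map is bounded by $2$ and Lipschitz with an absolute constant. We answer with $\Theta(u^k)$.

By near-orthogonality, the edge $[w_{2k-1},w_{2k}]$ and all later edges are more than $1/2$ away from $u^k$. Thus later extensions do not change $\Theta(u^k)$, and $u^k$ is far from the final endpoint.

It remains to bound $\norm{u-\Theta(u)}$ for $u=u^k$. Outside the tube, it equals $\norm u\ge r_0$. Inside, $u-\Theta(u)=e+V$, and there are three cases.

{\em Case 1}: $s\le1/2$. Then $V$ is a multiple of $\gamma'(t)$, and a nonpositive one if $t=0$. Optimality of $t$ gives $\ip{e,V}\ge0$. Either $\norm e\ge r_0/4$, or $s\le1/4$ and $\norm V\ge1/4$. So $\norm{e+V}\ge r_0/4$.

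{\em Case 2}: $s\ge1/2$ and $t\le1/2$. Then $V=\gamma(t)$ and $\norm{e+V}=\norm u\ge\norm e\ge r_0/2$.

{\em Case 3}: $s\ge1/2$ and $t\ge1/2$. Then $V$ is a convex combination of $\gamma'(t)/2$ and $\gamma(t)$. Projecting onto their bisector and using \eqref{angle} gives $\norm V\ge\sqrt{0.1}/2$. So $\norm{e+V}\ge0.14$.

The lemma follows with $c_0:=r_0/4$.
\end{proof}

The next proposition is the central step. It says that on any $M$ points, a field built blockwise from such maps is within $O(\sqrt{\log M})$ of the gradient of a convex function, {\em regardless of the number of blocks}. The counting in its proof is in the spirit of heavy-path decompositions \cite{st} and of local growth estimates in metric embeddings \cite{klmn}.

\begin{Proposition}\label{fit}
There is an absolute constant $\beta\in(0,1)$ with the following property. Let $K=4$, let $\Theta_1,\ldots,\Theta_J\colon\R^q\to B(0,\beta)$ be $\ell$-Lipschitz, and let $Z\subset(\R^q)^J$ have at most $M$ points, where $M\ge2$. Then there are admissible $\Psi_1,\ldots,\Psi_J$ such that the function \eqref{layered} satisfies
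\[
\sum_{j=1}^J\norm{\nabla_jf(x)-z_j+\Theta_j(z_j)}^2\le C(1+\ell)^2\log M\quad\text{for all }\;z\in Z.
\]
\end{Proposition}
\begin{proof}
For $z\in Z$ and $i\ge0$, let $B_i(z):=\{z'\in Z\;|\;|z'-z|_i\le1\}$, and let $\nu_i(z)$ be its cardinality. These numbers lie in $[1,M]$ and are nonincreasing in $i$. For $1\le i\le J$, define
\[
s_i(z):=\sup\big\{s\in\{1,2,\ldots\}\;\big|\;\nu_{i+s}(z)>\nu_{i-1}(z)/2\big\},
\]
with $s_i(z):=0$ if the set is empty. The value $\infty$ is allowed, and $K^{-\infty}:=0$.

If $s_i(z)\le s$, then $\log_2(\nu_{i-1}(z)/\nu_{i+s+1}(z))\ge1$. The sum of these logarithms over all $i$ is at most $(s+2)\log_2M$ by telescoping. Hence
\begin{equation}\label{count}
\sum_{i=1}^JK^{-2s_i(z)}\le\sum_{s\ge0}16^{-s}(s+2)\log_2M\le3\log_2M.
\end{equation}

Next we claim that for all $z,z'\in Z$ and all integers $s\ge1$,
\begin{equation}\label{majority}
\big[\,s_i(z)\ge s,\ \ s_i(z')\ge s,\ \ |z-z'|_i\le2\,\big]\Longrightarrow|z-z'|_i\le2K^{-s}.
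\end{equation}
We may assume that $\nu_{i-1}(z)\ge\nu_{i-1}(z')$. Every point of $B_{i+s}(z)$ is within $3$ of $z'$ in $|\cdot|_i$, and hence within $3/K\le1$ in $|\cdot|_{i-1}$. So $B_{i+s}(z)$ and $B_{i+s}(z')$ both lie in $B_{i-1}(z')$, and each contains more than half of its points. They therefore intersect. This gives $|z-z'|_{i+s}\le2$ and proves \eqref{majority}.

Fix a level $i$, and scan the points with $s_i\ge1$ in order of nonincreasing $s_i$. Call a point a {\em center} if its $|\cdot|_i$-distance to all earlier centers exceeds $2$. By \eqref{majority}, every $z\in Z$ with $s_i(z)\ge1$ has a center $\zeta$ such that
\begin{equation}\label{near}
|z-\zeta|_i\le2K^{-s_i(z)}\le1/2.
\end{equation}
Summing over the centers of level $i$, define on the whole space
\[
\Psi_i(z):=\sum_\zeta\chi\big(|z-\zeta|_i^2\big)\ip{\Theta_i(\zeta_i),z_i-\zeta_i}.
\]
The summands have disjoint supports. In the coordinates $(K^{i-j}z_j)_{j\le i}$, each is a translate of a fixed radial cutoff times a linear form of norm at most $\beta$. Its first and second derivatives are thus bounded by $C\beta$, and \eqref{admissible} holds for a small absolute $\beta$.

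Now fix $z\in Z$. If $s_i(z)\ge1$, then by \eqref{near} the function $\Psi_i$ is affine near $z$, with gradient $\Theta_i(\zeta_i)$ in block $i$ and zero in all other blocks. In this case,
\[
\norm{\nabla_i\Psi_i(z)-\Theta_i(z_i)}\le2\ell K^{-s_i(z)}.
\]
If $s_i(z)=0$, the same norm is at most $2$. Therefore \eqref{gradient} yields
\[
\norm{\nabla_jf(x)-z_j+\Theta_j(z_j)}\le2(1+\ell)\sum_{i\ge j}(2K)^{j-i}K^{-s_i(z)}.
\]
Young's convolution inequality and \eqref{count} complete the proof.
\end{proof}

\begin{Theorem}\label{lowerdet}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge16$, $N\ge2$, and $n\ge C\log\kappa\log N$. For every deterministic method making at most $N$ calls, there are $f\in\F_n(L,R)$ and a $\delta$-oracle such that every query point and the output satisfy
\[
\norm{\nabla f(x)}\ge\Big(c\sqrt{\frac{\log\kappa}{\log N}}-1\Big)\delta.
\]
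\end{Theorem}
\begin{proof}
Treat the output as one more query, and let $M:=N+1$. Take $K=4$, $q:=\lceil C_0\log M\rceil$, and $J:=\lfloor\log_{32}(\kappa/2)\rfloor$. If $J=0$, the claim is vacuous for small $c$. Otherwise $J\ge c\log\kappa$ and $Jq\le n$.

Run a separate copy of Lemma~\ref{brouwer} in each block, with arguments and values scaled by $\beta/2$. This produces $C_0$-Lipschitz maps $\Theta_i$ bounded by $\beta$. Answer a query $z$ by $g_i:=z_i-\Theta_i(z_i)$. Every answer then has norm at least $c_0\beta\sqrt J/2$.

When the method stops, apply Proposition~\ref{fit} to the set of queries. For the resulting $f$, all errors are at most $\delta_0:=C\sqrt{\log M}\ge1$, a number fixed in advance. Since the method is deterministic, the interaction is a valid run on $f$ with a $\delta_0$-oracle. At each query, $\norm{\nabla f}\ge c_0\beta\sqrt J/2-\delta_0$. It remains to use Remark~\ref{transfer}.
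\end{proof}

\begin{Remark}
The hard functions are easy in the absence of errors. By Lemma~\ref{layer}, their Hessians lie between $H/2$ and $3H/2$ for a diagonal matrix $H$ that does not depend on the method. With exact gradients, the step $x\mapsto x-H^{-1}\nabla f(x)$ halves the distance to the minimizer in the $H$-norm. The lower bound thus persists when a good preconditioner is known.
\end{Remark}

\subsection{Randomized Methods}

Against a randomized method, $f$ must be fixed before the queries are seen. We choose it at random, and let the oracle hide a few levels from each answer. The random perturbations are built from a smoothed simplicial interpolation of the kind used in the Lov\'asz extension \cite{lovasz}.

\begin{Lemma}\label{field}
Let $0\le d<D$ be integers, and let $q$ be even. There is a random $\mathcal C^\infty$ map $\Phi\colon\R^d\to\R^q$, built from a countable family of independent random variables, such that:
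\begin{enumerate}[\bf(i)]
\item The norms of $\Phi$, $D\Phi$, and $D^2\Phi$ are always at most $1$.
\item The value $\Phi(y)$ depends on a finite subfamily determined by $y$. The subfamilies of $y$ and $y'$ are disjoint if $\norm{y-y'}>C_2D^2$, where $C_2\ge1$ is an absolute constant.
\item For all $y$ and $a$, we have $\mathbb P(\norm{\Phi(y)-a}\le1/32)\le2^{-q/2}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\xi_p$, $p\in\mathbb Z^d$, be independent and uniform on $[0,1]$. Put $\sigma_0(y):=\int_0^1\xi_{\lfloor y+t\mathbf1\rfloor}\,dt$, where the floor is taken coordinatewise. This function is $1$-Lipschitz in each coordinate. Let $\sigma$ be its convolution with a smooth product density supported in $(-\frac1{4D},\frac1{4D})^d$ whose partial derivatives have $L^1$ norm at most $CD$. Then $|\partial_j\sigma|\le1$ and $|\partial_j\partial_k\sigma|\le CD$.

The value $\sigma(y)$ is a convex combination, with nonrandom weights, of the $\xi_p$ with $\norm{p-y}_\infty\le2$. One of the weights is at least $1/(2D)$. To see this, note that $\lfloor y+t\mathbf1\rfloor$ is constant on some interval of $t$ of length at least $1/D$. On the middle half of this interval, the smoothing shift does not change the floor. It follows that $2D\sigma(y)$ modulo $1$ has density at most $2$.

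Take $k:=q/2$ independent copies $\sigma_1,\ldots,\sigma_k$, and consider the map
\[
y\mapsto k^{-1/2}\big(\exp(4\pi\mathrm iD\sigma_l(y))\big)_{l\le k}\in\mathbb C^k=\R^q.
\]
It has norm $1$, and its first two derivatives are bounded by $CD^{3/2}$ and $CD^3$. Dividing the argument by a large multiple of $D^{3/2}$ gives a map $\Phi$ with (i) and (ii).

If $\norm{\Phi(y)-a}\le1/32$, then at least half of the $k$ exponentials lie in prescribed discs of radius $1/16$. Each does so with probability at most $1/16$, independently of the others. The probability in (iii) is therefore at most $2^k16^{-k/2}=2^{-k}$.
\end{proof}

\begin{Theorem}\label{lowerran}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge16$, $2\le N\le\kappa$, and $n\ge C\log^2\kappa$. For every randomized method making at most $N$ calls, there are $f\in\F_n(L,R)$ and a $\delta$-oracle such that, with probability at least $9/10$, the output satisfies
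\[
\norm{\nabla f(\hat x)}\ge\Big(c\sqrt{\frac{\log\kappa}{\log N\,\log\log\kappa}}-1\Big)\delta.
\]
\end{Theorem}
\begin{proof}
Treat the output as one more query, and let $M:=N+1$. We split the proof into five parts.

\smallskip\noindent{\em Part 1: the function.} Let $\beta_0\in(0,1)$ be a small absolute constant, and put
\begin{gather*}
\eta:=\beta_0/32,\qquad q:=2\lceil\log_2(20\kappa^2)\rceil,\qquad D:=q\lceil\log_2\kappa\rceil,\\
\Delta:=C_2D^2+2,\qquad K:=16(\Delta+2)/\eta,\qquad J:=\lfloor\log_\Omega(\kappa/2)\rfloor.
\end{gather*}
Then $Jq\le D\le n$ and $\log\Omega\le C\log\log\kappa$. If $J<2\log_2M+4$, the claim is vacuous for small $c$. So we assume the opposite, and then $J\ge c\log\kappa/\log\log\kappa$.

With independent maps $\Phi_i$ from Lemma~\ref{field}, define
\[
\Psi_i(z):=\beta_0\,\chi(\norm{z_i}^2)\big\langle\Phi_i\big((K^{i-j}z_j)_{j<i}\big),z_i\big\rangle,\qquad r_i(z):=z_i-\nabla_i\Psi_i(z).
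\]
These functions are admissible if $\beta_0$ is small. Let $f$ be given by \eqref{layered}, and write $r=(r_1,\ldots,r_J)$. From \eqref{admissible}, \eqref{gradient}, and $K\ge J$, we obtain
\begin{equation}\label{residual}
\norm{r_i(z)-r_i(z')}\le2|z-z'|_i,\qquad\norm{\nabla f(x)-r(z)}\le1.
\end{equation}

\smallskip\noindent{\em Part 2: the oracle.} At the $t$th query $z^t$, each level $i$ is either {\em shown} or {\em hidden}. Block $i$ of the answer is $r_i(z^t)$ if the level is shown, and $z_i^t$ if it is hidden. The decision uses only the points $z^1,\ldots,z^t$, as follows.

Call the pair $(t,i)$ {\em fresh} if there is no $s<t$ at which level $i$ was shown and $|z^s-z^t|_i\le\Delta$. Write $d_i(s,t):=2|z^s-z^t|_i/\eta$, and define the {\em marks}
\[
a_i^t:=\begin{cases}
\min\big\{1,\ \min_{s<t}(a_i^s+d_i(s,t))\big\}&\text{if $(t,i)$ is fresh},\\
\max\big\{0,\ \max_{s<t}(a_i^s-d_i(s,t))\big\}&\text{otherwise}.
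\end{cases}
\]
These are the largest and the smallest $1$-Lipschitz extensions with values in $[0,1]$. By induction, $|a_i^s-a_i^t|\le d_i(s,t)$. Define the {\em heights} and the {\em counts} by
\[
P_0^t:=0,\qquad P_i^t:=\max\big\{0,\ P_{i-1}^t+\max\{-1,1-4a_i^t\}\big\},\qquad\nu_i^t:=\#\{s\le t\;|\;|z^s-z^t|_i\le1\}.
\]
Level $i$ is shown at time $t$ if and only if $\nu_{i+1}^t\ge2^{P_{i-1}^t}$. The Lipschitz property of the marks gives
\begin{equation}\label{heights}
|P_{i-1}^s-P_{i-1}^t|\le4\sum_{j<i}d_j(s,t)\le\frac{16|z^s-z^t|_i}{\eta K}=\frac{|z^s-z^t|_i}{\Delta+2}.
\end{equation}

\smallskip\noindent{\em Part 3: small marks require many queries.} Call level $i$ {\em low} at time $t$ if $a_i^t<1/2$. We claim that
\begin{equation}\label{flux}
\nu_{i-1}^t-\nu_{i+1}^t\ge2^{P_{i-1}^t-1}\quad\text{at every low level}.
\end{equation}
First we find a time $s\le t$ at which level $i$ was shown and $\eta/4<|z^s-z^t|_i\le\Delta+1$. Let $s$ be the first time up to $t$ at which level $i$ was shown within distance $\Delta+1$ of $z^t$, and let $s:=t$ if there is none. Then $(u,i)$ is fresh for every $u\le s$ with $|z^u-z^t|_i\le1$. Induction on $u$ and the triangle inequality yield
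\[
a_i^u\ge\min\big\{1,\ 2(1-|z^u-z^t|_i)/\eta\big\}\quad\text{for all }\;u\le s.
\]
If $|z^s-z^t|_i\le\eta/4$, this gives $a_i^s=1$ and hence $a_i^t\ge1/2$, a contradiction. So $s$ is as required.

By \eqref{heights}, we have $\nu_{i+1}^s\ge2^{P_{i-1}^t-1}$. Each query counted by $\nu_{i+1}^s$ is within $1/K$ of $z^s$ in $|\cdot|_i$. Its distance to $z^t$ in this seminorm therefore lies in $(1/K,K]$. Thus it is counted by $\nu_{i-1}^t$ but not by $\nu_{i+1}^t$, which proves \eqref{flux}.

\smallskip\noindent{\em Part 4: few levels are hidden.} Fix $t$ and drop it from the notation. Put
\[
m_i:=\lfloor\log_2\nu_{i+1}\rfloor,\qquad X_i:=\max\{0,\lceil P_i\rceil-m_i\},\qquad Y_i:=\max\{0,\lceil P_{i-1}\rceil-m_i\}.
\]
Call a low level {\em costly} if $P_{i-1}>m_i-1$. At a costly level, \eqref{flux} gives $\nu_{i-1}>\frac98\nu_{i+1}$. Since $\prod_i\nu_{i-1}/\nu_{i+1}\le M^2$, there are at most $12\log_2M$ costly levels.

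A hidden level has $P_{i-1}>m_i$. If it is low, then it is costly. If it is not low, then $P_i=\max\{0,P_{i-1}-1\}$, and so $X_i-Y_i=-1$. Furthermore, $X_i-Y_i\le1$ at costly levels and $X_i-Y_i\le0$ at all other levels. Finally, $Y_i-X_{i-1}\le m_{i-1}-m_i$.

Summing over $i$ and using $X_J\ge0=X_0$, we see that at most $13\log_2M$ hidden levels are not low. In total, at most $25\log_2M$ levels are hidden. Hiding a level changes its block by at most $1/4$. Hence \eqref{residual} shows that the error never exceeds $\delta_0:=3\sqrt{\log_2M}$.

\smallskip\noindent{\em Part 5: the gradient is large.} The height increases only at low levels, and by at most $1$ each time. So \eqref{flux} gives $P_J^t\le\log_2M+2\le J/2$. Since $\sum_i(1-4a_i^t)\le P_J^t$, it follows that
\begin{equation}\label{marks}
\sum_ia_i^t\ge J/8.
\end{equation}

We now compare the marks with the residuals $r_i$. If $\norm{z_i}\ge1$, then $r_i(z)=z_i$. If $\norm{z_i}\ge1/2$, then $\norm{r_i(z)}\ge1/4\ge\eta$. If $\norm{z_i}<1/2$, then $r_i(z)=z_i-\beta_0\Phi_i((K^{i-j}z_j)_{j<i})$.

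Condition on the random seed of the method. Whenever level $i$ is shown at a point with $\norm{z_i}<1$, expose the variables that determine $\Phi_i$ there. The variables exposed before time $t$ determine $z^t$, and the others retain their original joint law. If $(t,i)$ is fresh and $\norm{z_i^t}<1/2$, then $r_i(z^t)$ involves no exposed variable, by Lemma~\ref{field}(ii) and the choice of $\Delta$. By Lemma~\ref{field}(iii), the probability that $\norm{r_i(z^t)}<\eta$ for some fresh pair is at most $MJ2^{-q/2}\le1/10$.

Outside this event, $\norm{r_i(z^t)}\ge\eta a_i^t$ for all pairs. This is immediate for fresh pairs, and follows for the others by induction from \eqref{residual}. Then \eqref{marks}, the Cauchy--Schwarz inequality, and \eqref{residual} give $\norm{\nabla f(\hat x)}\ge\eta\sqrt J/8-1$. By averaging, this holds with probability at least $9/10$ for some fixed realization of $f$. Remark~\ref{transfer} completes the proof.
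\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $N>\kappa$, both lower bounds follow from Remark~\ref{trivial}(ii). For $2\le N\le\kappa$, combine that remark with Theorems~\ref{lowerdet} and \ref{lowerran}.

For the upper bound, apply Theorem~\ref{upper} with
\[
S:=\min\big\{\lceil2\log(1+\kappa)/\log N\rceil,\ \lfloor\log_2(1+\kappa)\rfloor\big\}.
\]
Then $(1+\kappa)^{1/S}\le\max\{\sqrt N,4\}=\sqrt N$. If the constant in the condition $n\ge C\log^2\kappa$ is large enough, the number of calls is at most $n^{5/2}\sqrt N\le N$.
\end{proof}

\section{Applications to Gradient-Based Inexact Methods}\label{sec:appl}

\subsection{Inexact Gradient and Proximal Point Rules}

Fix $\theta\in(0,1)$ and $\mu\ge2$. Suppose now that each answer $g$ has error at most the current tolerance $\eps$, which initially equals $LR$. A method {\em obeys the IGD rule} if it replaces $\eps$ by $\theta\eps$ after every answer with $\norm g\le\mu\eps$, and keeps $\eps$ otherwise. This is the error control of \cite[Section~3.1]{kmt}, but we allow arbitrary query points.

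Let $N_\mu(n,T)$ be the least number of calls with which a deterministic method obeying this rule guarantees $f(\hat x)-\min f\le LR^2/T$ on $\F_n(L,R)$.

\begin{Theorem}\label{rule}
There are constants $c_\theta,C_\theta>0$ depending only on $\theta$ such that, for all $\mu\ge2$ and $T\ge1024$, we have the assertions:
\begin{enumerate}[\bf(i)]
\item $N_\mu(n,T)\le C_\theta\,n\,T^{C/\mu^2}\log^4T$ for all $n\ge1$.
\item $N_\mu(n,T)\ge\frac12T^{c_\theta/\mu^2}$ if $n\ge C\log^2T$.
\end{enumerate}
Consequently, for $\mu=\mu(T)$, the number $N_\mu(n,T)$ is bounded by a polynomial in $n$ and $\log T$ if and only if $\liminf_{T\to\infty}\mu(T)^2\log\log T/\log T>0$.
\end{Theorem}
\begin{proof}
(i) While $\eps>LR/(4T)$, we run phases, each ending at the next reduction of $\eps$. There are at most $C_\theta\log T$ phases.

Suppose first that $\mu\ge12$. Run Algorithm~\ref{alg} with $\delta=\eps$ and with $16L$ in place of $L$, so that $16\le\kappa\le64T$. Choose
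\[
S:=\min\big\{\lfloor(\mu-1)^2/121\rfloor,\ \lfloor\log_2(1+\kappa)\rfloor\big\},
\]
and query the output. By Theorem~\ref{upper}, the answer has norm at most $(11\sqrt S+1)\eps\le\mu\eps$. So the phase takes at most $CnT^{C/\mu^2}\log^3T$ calls.

If $2\le\mu<12$, take the steps $x\mapsto x-g/(2L)$ from the origin. Until the phase ends, $\norm g>2\eps$, and by \eqref{descent} each step lowers $f$ by at least $\norm g^2/(8L)\ge\eps^2/(2L)$. Since $f(0)-\min f\le LR^2/2$, the phase takes at most $16T^2+1\le T^{C/\mu^2}$ calls.

Once $\eps\le LR/(4T)$, apply Proposition~\ref{cert} to the oracle answers on $B(0,R)$, with $\tau:=LR^2/(2T)$ and $V=3LR$. By convexity, $\hat x:=\sum_k\xi_ky^k$ satisfies $f(\hat x)-\min f\le\tau+2R\eps\le LR^2/T$.

(ii) Put $\kappa:=\sqrt T/2$ and $\delta:=LR/\kappa$. Consider a method obeying the rule and making at most $N$ calls, where $2\le N\le T$. Suppose that
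\begin{equation}\label{toofew}
c\sqrt{\log\kappa/\log N}\ge2+\mu/\theta,
\end{equation}
with $c$ from Theorem~\ref{lowerdet}. That theorem provides $f$ and answers with errors at most $\delta$ and norms at least $\mu\delta/\theta$. A reduction can then occur only if $\eps\ge\delta/\theta$. Hence $\eps\ge\delta$ throughout, and all the answers are valid.

The output satisfies $\norm{\nabla f(\hat x)}\ge\delta$. By \eqref{descent}, $f(\hat x)-\min f\ge\delta^2/(2L)=2LR^2/T$, so the method fails. A successful method makes at least one call and must violate \eqref{toofew}, which proves (ii).

The last statement follows from (i), and from (ii) with $n$ of order $\log^2T$.
\end{proof}

\begin{Remark}\label{gippm}
The proximal point method GIPPM of \cite[Section~4.1]{kmt} minimizes a proper, lower semicontinuous, convex function $\varphi$. It uses points $p$ with $\norm{p-\prox_{\lambda\varphi}(x)}\le\lambda\eps$, and lowers $\eps$ when $\norm{x-p}\le\lambda\mu\eps$. With $g=(x-p)/\lambda$, this is exactly the IGD rule for $f=e_\lambda\varphi$ and $L=1/\lambda$. Every convex function with a $1/\lambda$-Lipschitz gradient is such an envelope \cite[Chapter~18]{bc}. Hence Theorem~\ref{rule} also holds for the GIPPM rule, with accuracy measured by $e_\lambda\varphi$.
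\end{Remark}

\subsection{Inexact Augmented Lagrangian Rule}

Consider a feasible problem of minimizing a proper, lower semicontinuous, convex function $h$ subject to $Ax=b$, where $b\in\R^m$. Its augmented Lagrangian is
\[
\mathcal L_\lambda(x,y):=h(x)+\ip{y,Ax-b}+\tfrac\lambda2\norm{Ax-b}^2.
\]
Assume that the negative dual function $\varphi$ is proper. Then $f:=e_\lambda\varphi=-\inf_x\mathcal L_\lambda(x,\cdot)$; see \cite[Section~4.2]{kmt}. In the method GIALM of that paper, a call at $y$ returns $x$ with
\begin{equation}\label{gap}
\mathcal L_\lambda(x,y)-\inf\mathcal L_\lambda(\cdot,y)\le\lambda\eps^2/2,
\end{equation}
and $\eps$ is multiplied by $\theta$ when $\norm{Ax-b}\le\mu\eps$. The analysis in \cite{kmt} reduces GIALM to GIPPM. The next result shows that this reduction loses information that is decisive for complexity.

\begin{Proposition}
Fix $\mu>2$ and $\theta\in(0,1)$, and let $T\ge2$. Suppose that $\varphi$ has a minimizer of norm at most $R$ and that the initial tolerance is $R/\lambda$. Then a deterministic method obeying the GIALM rule finds $\hat y$ with $f(\hat y)-\min f\le R^2/(\lambda T)$ in at most $C_{\mu,\theta}\,m\log^2T$ calls.
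\end{Proposition}
\begin{proof}
Put $v:=b-Ax$. Since $\mathcal L_\lambda(x,\cdot)$ is affine, \eqref{gap} gives
\begin{equation}\label{minorant}
f(y')\ge-\mathcal L_\lambda(x,y')\ge f(y)+\ip{v,y'-y}-\lambda\eps^2/2\quad\text{for all }\;y'.
\end{equation}
Taking $y'=y+\lambda(v-\nabla f(y))$ and using \eqref{descent} shows that $\norm{v-\nabla f(y)}\le\eps$. So Proposition~\ref{cert} applies to these vectors on $B(0,R)$ with $V=3R/\lambda$. Together with \eqref{minorant}, it yields
\begin{equation}\label{average}
\sum_k\xi_k\big(f(y^k)-\min f\big)\le\tau+\lambda\eps^2/2.
\end{equation}

While $\eps>R/(\lambda\sqrt T)$, choose $\tau:=(\mu-2)\lambda\eps^2$. By \eqref{average} and \eqref{descent}, some query satisfies $\norm{\nabla f(y^k)}^2\le(2\mu-3)\eps^2\le(\mu-1)^2\eps^2$. Hence $\norm{v^k}\le\mu\eps$, so a reduction occurs within $C_\mu m\log T$ calls.

After $C_\theta\log T$ reductions, we have $\eps\le R/(\lambda\sqrt T)$. One more run with $\tau:=R^2/(2\lambda T)$ gives the required point $\hat y:=\sum_k\xi_ky^k$.
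\end{proof}

Thus, for every fixed $\mu>2$, the GIALM rule permits a number of calls polynomial in the dimension and $\log T$. By Remark~\ref{gippm}, the GIPPM rule forces deterministic methods to make $T^{\Omega(1)}$ calls already in dimension $O(\log^2T)$.

\begin{Remark}
Three questions remain open. We have not determined $\E$ in dimensions much smaller than $\log\kappa\log N$. The constants in the exponents of Theorem~\ref{rule} do not match. Finally, we do not know whether the factor $\log\log\kappa$ in the randomized lower bound can be removed.
\end{Remark}

\end{document}
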